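# How to Rate a Proxy: A Sharp Condition for Hierarchical Best Response in Concave Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical population game, decisions pass through layers of proxies, and each proxy is rated by its average payoff. We ask which other ratings preserve convergence when all groups follow constrained best response dynamics. With equal revision rates, the answer is a band: a proxy in layer $i$ must never be rated above its average payoff, and may be rated below it by at most $1/(i-1)$ of its regret. Within this band, the social state approaches the Nash equilibria of every game with a concave $C^2$ potential, even under history-dependent or adversarial ratings. Conversely, consider a continuous rating rule that is independent of payoff units and is defined on a full-dimensional strategy set. If it leaves the band at a single point, then some hierarchy oscillates forever in a smooth, strongly concave potential game, from an open set of initial states. We derive exact thresholds for common risk-adjusted ratings.

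## I. Introduction

Convergence results for population games rest on a match between the payoffs that agents observe and the direction in which the population moves. In potential games, the relevant property is positive correlation [1]. Related properties cover contractive games [2], [3] and dynamic payoff mechanisms [4]. Chen, Martins, and Arcak [5] showed that positive correlation survives delegation through any number of layers of proxies, provided that each proxy is rated by its average payoff.

In applications, the published rating is often something else. A fund may be rated by its mean return minus a multiple of the standard deviation. A navigation service may display its fastest route, or the travel time of its slowest users. For an unconstrained proxy at rest, all these statistics equal the average, since every strategy in use has the best payoff. The difference between them is therefore a question about dynamics.

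Earlier work addresses neighboring questions. The authors of [6] analyzed constrained best response dynamics with disturbances in a single layer. Mean-risk routing [7] concerns equilibria under random travel times, and [8] studied oscillations caused by stale information. Statistics applied layer by layer appear in risk-averse dynamic programming [9]. To our knowledge, the ratings under which a hierarchy converges have not been characterized.

This paper makes two contributions, both for best response dynamics. First, we identify a band below the average payoff and prove convergence in concave potential games for all ratings in the band, including its boundary. For these games and dynamics, this extends [5, Theorem 2] from one rating to an interval of ratings. Second, we prove that the band cannot be enlarged at any point, for continuous, unit-free rules on full-dimensional strategy sets.

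Section II collects definitions. Section III adds ratings to the hierarchical framework and poses the problem. Section IV proves the two results, and Section V applies them to navigation displays.

## II. Preliminaries

Let $\Delta^d$ be the probability simplex in $\mathbb R^d$, and let $F:\Delta^d\to\mathbb R^d$ be a payoff function.

**Definition 1 (Best response and Nash equilibrium).** For a compact set $\mathcal C$, let $BR_{\mathcal C}(\pi)=\arg\max_{k\in\mathcal C}k\cdot\pi$. For $\mathcal C\subseteq\Delta^d$, let $NE_{\mathcal C}(F)=\{x\in\mathcal C:x\in BR_{\mathcal C}(F(x))\}$.

**Definition 2 (Concave potential game).** $F$ is a concave potential game if $F=\nabla f$ on $\Delta^d$ for a concave $C^2$ function $f:\mathbb R^d\to\mathbb R$.

Congestion games with nondecreasing $C^1$ delays are examples.

Solutions of differential inclusions are absolutely continuous and satisfy the inclusion almost everywhere. We use the following consequence of the Arzelà–Ascoli theorem and the convergence theorem in [10, Section 1.4].

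**Lemma 1 (Limits of solutions).** Let $G$ be a bounded set-valued map in finite dimensions, with closed graph and convex values. Let $\xi_n$ be uniformly Lipschitz curves with bounded initial values. Suppose that the distance from $(\xi_n(t),\dot\xi_n(t))$ to the graph of $G$ tends to zero for almost every $t$. Then a subsequence converges locally uniformly to a solution of $\dot\xi\in G(\xi)$.

## III. Problem Formulation

### A. Illustrative example

Travelers choose between two channels, and all revisions occur at unit rate. Channel A serves a fraction $m$ of the travelers. It sends three quarters of them along a 10-minute route and the rest along a 20-minute route. Its mean time is 12.5 minutes, so its own best response saves time at rate $2.5m$. Channel B has a single route.

Suppose that A displays 20 minutes and B takes 18. Travelers leave A at rate $m$ and lose 5.5 minutes each on average, so the population's mean time rises. If A displays between 12.5 and 15 minutes, a departure costs at most 2.5 minutes, whatever the time of B. The savings then cover the loss.

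Now suppose that A displays 10 minutes and B takes 11. Travelers enter A at rate $1-m$ and lose 1.5 minutes each. For small $m$, the savings cannot cover this loss.

The two errors differ because outflow is proportional to the mass of a proxy, while inflow is not. With fixed travel times these losses are transient. We will show that, in a suitable concave potential game, they recur forever.

### B. Hierarchical framework with ratings

We use the framework of [5], with a single index $v$ for decision groups. There are $L$ layers. Layer 1 has one group, and the other groups are called proxies. Group $v$ has a state $s^v$ in a compact convex set $\mathcal K^v\subseteq\Delta^{d^v}$. It is *unconstrained* if $\mathcal K^v=\Delta^{d^v}$.

A column-stochastic matrix $W^v$ distributes the strategies of $v$ over the groups of the next layer, or over the $d$ final strategies if $v$ is in layer $L$. The vector $m^i$ of masses $m_v$ in layer $i$ and the social state $x$ are given by

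$$m^1=1,\qquad m^{i+1}=\sum_{v\text{ in layer }i}m_vW^vs^v,\qquad x=m^{L+1}.\tag{1}$$

The admissible set $\mathcal K$ consists of all social states of this form.

Each proxy has a rating $r_v$, and $r^i$ collects the ratings in layer $i$. A group $v$ in layer $i$ observes

$$\pi^v=(W^v)^Tr^{i+1},\qquad\text{where } r^{L+1}=p=F(x).\tag{2}$$

It follows the constrained best response dynamics of [6] at a rate $\lambda_i>0$:

$$\dot s^v=\lambda_i(b^v-s^v),\qquad b^v\in BR_{\mathcal K^v}(\pi^v).\tag{3}$$

Its *discount* and its *regret* are

$$\delta_v=s^v\cdot\pi^v-r_v,\qquad g_v=\max_{k\in\mathcal K^v}k\cdot\pi^v-s^v\cdot\pi^v.\tag{4}$$

The first group needs no rating, and we set its discount to zero. The payoffs of [5] correspond to $\delta_v=0$ for all $v$. In sums over groups, $i$ denotes the layer of $v$.

### C. Problem description

**Main Problem:** Determine the ratings for which (1)–(3) drive $x(t)$ to $NE_{\mathcal K}(F)$ in every hierarchy and every concave potential game.

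Let $\Lambda_i=\lambda_1+\dots+\lambda_i$, with $\Lambda_0=0$.

**Definition 3 (Band).** The rating of a proxy in layer $i\ge2$ is in the band if

$$0\le\delta_v\le\kappa_i\,g_v,\qquad \kappa_i=\frac{\lambda_i}{\Lambda_{i-1}}.\tag{5}$$

For equal rates, $\kappa_i=1/(i-1)$. The convergence result places no restriction on how ratings are generated. The converse concerns the following class.

**Definition 4 (Unit-free rule).** A unit-free rule sets $r_v=R(s^v,\pi^v)$, where $R$ is continuous and

$$R(s,a\pi+c\mathbf 1)=aR(s,\pi)+c\qquad\text{for all }a\ge0,\ c\in\mathbb R.$$

In particular, a group whose strategies all pay $c$ is rated $c$.

## IV. Analysis

Section IV-A treats ratings inside the band, and Section IV-B treats rules that leave it.

### A. Ratings Inside the Band

We first extend the computation in [5, Lemma 2]. The telescoping is also that of the performance difference lemma [11].

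**Lemma 2 (Payoff balance).** Let $p$ and the ratings be arbitrary, and define $\pi^v$ and $\delta_v$ from them by (2) and (4). For any velocity $\dot s$,

$$p\cdot\dot x=\sum_v\big(m_v\,\pi^v\cdot\dot s^v+\dot m_v\delta_v\big).\tag{6}$$

Under (3), we have $\dot m_v=q_v-\Lambda_{i-1}m_v$ with $q_v\ge0$, and

$$p\cdot\dot x=\sum_v m_v(\lambda_ig_v-\Lambda_{i-1}\delta_v)+\sum_vq_v\delta_v.\tag{7}$$

In particular, $p\cdot\dot x\ge0$ when all ratings are in the band.

*Proof.* Differentiating (1) gives

$$r^{i+1}\cdot\dot m^{i+1}=r^i\cdot\dot m^i+\sum_{v\text{ in layer }i}\big(m_v\,\pi^v\cdot\dot s^v+\dot m_v\delta_v\big).$$

Summing over $i$ and using $\dot m^1=0$ proves (6). Under (3), induction on $i$ gives $\dot m^i=q^i-\Lambda_{i-1}m^i$, where

$$q^1=0,\qquad q^{i+1}=\sum_{v\text{ in layer }i}W^v(q_vs^v+\lambda_im_vb^v)\ge0.\tag{8}$$

Since $\pi^v\cdot\dot s^v=\lambda_ig_v$, equation (7) follows. ∎

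Lemma 2 does not yet give convergence. On the boundary of the band, (7) can vanish while populated groups have positive regret. It also gives no control over the regret of empty groups. We resolve this by applying (6) a second time, to $\dot p$. The quantity $\dot p\cdot\dot x$ and the derivative of the regret are familiar from the single-layer arguments in [2], [3].

**Theorem 1 (Convergence inside the band).** Let $F$ be a concave potential game. Consider any solution of (1)–(3) whose ratings satisfy (5) for almost every $t$. Then $x(t)$ approaches $NE_{\mathcal K}(F)$.

*Proof.* By Lemma 2, $f(x(t))$ is nondecreasing and has a limit $f_\infty$.

Let $\mathcal V(s)$ be the set of velocities (3) produced at the state $s$ by all ratings in the band. These ratings are uniformly bounded, so $\mathcal V$ has a compact graph. Apply Lemma 1 to time shifts $s(t_n+\cdot)$ with $t_n\to\infty$. We obtain a solution of $\dot s\in\operatorname{conv}\mathcal V(s)$ along which $f(x)\equiv f_\infty$. Steps 1–3 concern this limit solution.

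*Step 1: The ratings of populated groups are determined.* Since $\dot m_v\ge-\Lambda_Lm_v$, a positive mass stays positive. After discarding an initial interval, we may assume that $\mathcal P=\{v:m_v>0\}$ is constant.

At almost every time, $\dot s$ is a convex combination, with positive weights, of elements of $\mathcal V(s)$. The combination has $p\cdot\dot x=0$, and it has $\dot m_v=0$ for $v\notin\mathcal P$. These quantities are nonnegative for each element, so they vanish for each element. By (7), each element gives zero regret to the first group and satisfies

$$\delta_v=\kappa_ig_v\ \text{ and }\ q_vg_v=0\quad\text{for proxies }v\in\mathcal P,\qquad q_v=0\quad\text{for }v\notin\mathcal P.\tag{9}$$

For $v\in\mathcal P$, let $\mathcal K^v_{\mathcal P}$ consist of the points of $\mathcal K^v$ that send no mass to groups outside $\mathcal P$. This set contains $s^v$. By (8) and (9), it also contains $b^v$. Hence, for populated proxies,

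$$g_v=\max_{k\in\mathcal K^v_{\mathcal P}}k\cdot\pi^v-s^v\cdot\pi^v,\qquad r_v=s^v\cdot\pi^v-\kappa_ig_v.\tag{10}$$

The first formula also holds for the first group.

This recursion involves only $p$ and populated groups. It determines their ratings and regrets as Lipschitz functions of time, common to all elements of the combination. Thus (9) holds for the combination itself, and its $b^v$ attains the maximum in (10).

*Step 2: The payoff vector is constant.* In this step, set the ratings of empty groups to zero, which does not affect (10). For $v\in\mathcal P$, the derivative of the maximum in (10) is $b^v\cdot\dot\pi^v$ almost everywhere. Therefore

$$\dot s^v\cdot\dot\pi^v=\lambda_i(\dot g_v+\lambda_ig_v),\qquad s^v\cdot\dot\pi^v-\dot r_v=\dot\delta_v-\lambda_ig_v.$$

Apply (6) with $\dot p$ and $\dot r_v$ in place of $p$ and $r_v$. Empty groups contribute nothing, so

$$\dot p\cdot\dot x=\sum_{v\in\mathcal P}\Big[m_v\lambda_i(\dot g_v+\lambda_ig_v)+\dot m_v(\dot\delta_v-\lambda_ig_v)\Big].$$

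Almost everywhere on $\{g_v=0\}$, we have $\dot g_v=\dot\delta_v=0$, and the summand vanishes. On $\{g_v>0\}$, equation (9) gives $\dot m_v=-\Lambda_{i-1}m_v$ and $\dot\delta_v=\kappa_i\dot g_v$. The terms in $\dot g_v$ cancel, leaving

$$\dot x^T\nabla^2f(x)\,\dot x=\dot p\cdot\dot x=\sum_{v\in\mathcal P}\lambda_i\Lambda_im_vg_v\ge0.$$

The Hessian is negative semidefinite, so $\dot p=\nabla^2f(x)\dot x=0$. Write $p\equiv\bar p$.

*Step 3: The limit solution consists of equilibria.* Define optimal values recursively by

$$\bar r^{L+1}=\bar p,\qquad\bar\pi^v=(W^v)^T\bar r^{i+1},\qquad\bar r_v=\max_{k\in\mathcal K^v}k\cdot\bar\pi^v.$$

We claim that $s^v\cdot\bar\pi^v\to\bar r_v$ for every group, populated or not. We also claim that $r_v\to\bar r_v$, uniformly over all ratings in the band at $s(t)$.

Argue upward from layer $L$. If $\pi^v\to\bar\pi^v$ uniformly, every possible best response satisfies $b^v\cdot\bar\pi^v=\bar r_v-o(1)$. Then (3) gives $s^v\cdot\bar\pi^v\to\bar r_v$. Hence $g_v\to0$, and (5) gives $r_v\to\bar r_v$. This proves both claims.

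For every state, telescoping (1) yields

$$\bar p\cdot x=\bar r^1-\sum_vm_v(\bar r_v-s^v\cdot\bar\pi^v).$$

Thus $\bar p\cdot x\le\bar r^1$ on $\mathcal K$, and $\bar p\cdot x(t)\to\bar r^1$. But $\bar p\cdot x(t)$ is constant. Any point $\bar x$ of the limit solution is therefore in $NE_{\mathcal K}(F)$.

*Step 4: All limit points are equilibria.* Let $x'$ be a limit point of the original solution. Concavity gives

$$f_\infty=f(x')\le f(\bar x)+\bar p\cdot(x'-\bar x)\le f(\bar x)=f_\infty.$$

So $\bar p\cdot x'=\bar p\cdot\bar x$, and $x'$ maximizes $f(x)-\bar p\cdot x$ over $\mathbb R^d$. It follows that $F(x')=\bar p$ and $x'\in NE_{\mathcal K}(F)$. ∎

### B. Ratings Outside the Band

Fix a layer $2\le i\le L$ and a compact convex set $\mathcal C\subseteq\Delta^n$ with nonempty interior relative to $\Delta^n$. Let $R$ be a unit-free rule on $\mathcal C$ that violates (5) for layer $i$ at some $(s,\pi)$.

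The violation lets the hierarchy move downhill in potential for a short time. We use this motion to rewind a clock. As the clock runs forward again, it steers the hierarchy back to the violation.

**The hierarchy.** Place group $j$ in layer $j$ for $j=1,\dots,i$.

- Group 1 has states $\frac12(a_1,1-a_1,\theta,1-\theta)$, with $(a_1,\theta)\in[0,1]^2$. Its first strategy leads to group 2, and its second to an exit. The last two lead to two further final strategies. We call $\theta$ the clock.
- For $1<j<i$, group $j$ sends a fraction $a_j\in[0,1]$ to group $j+1$ and the rest to an exit.
- Group $i$ has the set $\mathcal C$ and the rule $R$, and leads to $n$ final strategies.

Each exit is a final strategy, and all the final strategies listed are distinct. Groups with one strategy fill the intervening layers. The other proxies use arbitrary fixed unit-free rules.

**The frozen dynamics.** Write $z=(a_1,\dots,a_{i-1},s^i)$. Its displacements lie in the space $Z=\mathbb R^{i-1}\times\{y\in\mathbb R^n:\mathbf 1\cdot y=0\}$. Fix a relative interior point $z^*=(a^*,s^*)$.

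Let $c_j$ be the payoff of exit $j$, and let $\pi$ be the payoff vector of group $i$. With $M_j=\frac12a_1\cdots a_{j-1}$, the total payoff outside the clock is

$$U(z)=\sum_{j<i}M_j(1-a_j)c_j+M_i\,s^i\cdot\pi.$$

Let $P=(P_1,\dots,P_i)\in Z$ be its gradient at $z^*$. The block $P_i$ is the projection of $M_i\pi$. For $j<i$, we have $P_j=M_j(\mu_{j+1}-c_j)$, where $\mu_{j+1}$ is the mean final payoff of the mass entering group $j+1$.

Every $P\in Z$ arises in this way. Moreover, $P_{>j}=(P_{j+1},\dots,P_i)$ determines the final payoffs reachable from group $j+1$, up to a common constant. By Definition 4,

$$M_j(r_{j+1}-c_j)=P_j-D_j(P_{>j}),$$

where $D_j=M_j(\mu_{j+1}-r_{j+1})$ is continuous and positively homogeneous.

Put $D_i=0$. Let $V_j=\lambda_j([0,1]-a_j^*)$ for $j<i$, and let $V_i=\lambda_i(\mathcal C-s^*)$. The set of velocities allowed by (3) at $z^*$ is

$$\Phi(P)=\prod_{j=1}^iBR_{V_j}\big(P_j-D_j(P_{>j})\big).\tag{11}$$

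The set $V=\prod_jV_j=\Phi(0)$ is a compact convex neighborhood of $0$ in $Z$. Also, $\Phi(aP)=\Phi(P)$ for $a>0$.

**Lemma 3 (A downhill and an uphill velocity).** One can choose $z^*$, $N\in Z$, and $w^1,w^2\in V$ such that

$$N\cdot w^1<0<N\cdot w^2.$$

For $k=1,2$, there are vectors $N^k$ arbitrarily close to $N$ with $\Phi(N^k)=\{w^k\}$.

*Proof.* Violating (5) is an open condition. We may therefore choose a violation $(s^*,\pi)$ with $s^*$ interior and with a unique best response $b$ to $\pi$. Let $r$, $\delta$, and $g$ be the rating, discount, and regret there.

Set every $c_j$ equal to $r$, and let $N$ be the resulting gradient. Groups $2,\dots,i$ are all rated $r$, so $N_j=D_j(N_{>j})$ for $j<i$.

Keep $N_i$ fixed, and perturb the other blocks, from $j=i-1$ to $j=1$, so that $P_j-D_j(P_{>j})=\pm\epsilon$. The resulting vector tends to $N$ as $\epsilon\to0$. Its unique velocity moves $s^i$ toward $b$. It moves all $a_j$ toward $1$ for the plus sign, and toward $0$ for the minus sign. Call these velocities $w^+$ and $w^-$.

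Since $U=r/2+M_i(s^i\cdot\pi-r)$,

$$N\cdot w^-=M_i(\lambda_ig-\Lambda_{i-1}\delta),\qquad N\cdot w^+=M_i\Big(\lambda_ig+\delta\sum_{j<i}\lambda_j\frac{1-a_j^*}{a_j^*}\Big).$$

If $\delta>\kappa_ig$, take $(w^1,w^2)=(w^-,w^+)$. If $\delta<0$, choose $a_1^*$ small and take $(w^1,w^2)=(w^+,w^-)$. ∎

Freeze the clock at $\theta^*\in[\frac12,1)$. Its velocities form the interval $[-\beta,\sigma]$, where $\beta=\lambda_1\theta^*$ and $\sigma=\lambda_1(1-\theta^*)$.

From now on, $\xi=(z,\theta)\in Z\times\mathbb R$ denotes a displacement from $(z^*,\theta^*)$. For a concave Lipschitz function $h$ with superdifferential $\partial h$, consider

$$\dot\xi\in\operatorname{conv}\bigcup_{(P,Q)\in\partial h(\xi)}\Phi(P)\times BR_{[-\beta,\sigma]}(Q).\tag{12}$$

The right-hand side satisfies the hypotheses of Lemma 1.

**Lemma 4 (An attracting cycle).** There exist $\theta^*$, a concave Lipschitz function $h$, points $X_0\ne X_1$, and a time $T_*$ with the following property. Every solution of (12) that starts sufficiently close to $X_0$ passes through $X_1$, and later through $X_0$, within time $T_*$.

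*Proof.* We construct a closed curve with three legs, fit a potential to it, and show that nearby solutions join it.

*Step 1: Two straight legs.* Let $\gamma=\min\{-N\cdot w^1,\,N\cdot w^2\}$ and $\varepsilon=\gamma/(8\lambda_1)$. Choose $N^k$ in Lemma 3 so that $|(N^k-N)\cdot w|\le\varepsilon\lambda_1/8$ for all $w\in V$. Define

$$\ell_1=N^1\cdot z-2\varepsilon\theta,\qquad\ell_2=N^2\cdot z-\varepsilon\theta+c,$$

with $c$ chosen below. For all $|\nu|\le\lambda_1$ and $w\in V$,

$$\begin{aligned}\dot\ell_1&\le-\gamma/2&&\text{along }(w^1,\nu),\\ \dot\ell_2&\ge\gamma/2&&\text{along }(w^2,\nu),\\ \dot\ell_2-\dot\ell_1&\le-\varepsilon\lambda_1/4&&\text{along }(w,-\beta).\end{aligned}\tag{13}$$

The first leg starts at $X_0=0$ and has velocity $(w^1,-\beta)$ for one unit of time. It ends at $X_1$. Choose $c$ so that $\ell_2(X_1)=\ell_1(X_1)$, which is negative.

The second leg has velocity $(w^2,-\beta)$. It ends after a time $t_2$ at the point $X_2=(z_2,\theta_2)$ where $\ell_2=0$. By (13), $t_2$ and $z_2$ are bounded independently of $\theta^*$.

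Inside the first leg, $\ell_1<\min\{\ell_2,0\}$. Inside the second, $\ell_2<\min\{\ell_1,0\}$. Also, $\ell_2(X_0)>0$ and $\ell_1(X_2)>0$.

*Step 2: The return leg.* We return from $X_2$ to $X_0$ with $\dot\theta=\sigma$, which takes time $T=\beta(1+t_2)/\sigma$. Choose $\theta^*$ so close to $1$ that $-z_2/T\in\operatorname{int}V$.

Use $\dot z=w^2$ for a short initial interval and $\dot z=w^1$ for a short final interval. In between, use the constant velocity $w^0$ that closes the curve. If the two intervals are short enough, then $w^0\in\operatorname{int}V$. By (13), both new corners then lie in the open convex set $\{\ell_1>0,\ \ell_2>0\}$. Hence the entire leg lies in that set, apart from its endpoints.

Smooth these two corners with a narrow symmetric mollifier. This preserves the containment and keeps $\dot z\in V$. Write the leg as $z=\omega(\theta)$, and extend $\omega$ affinely outside $[\theta_2,0]$.

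Choose a smooth function $P^\circ:\mathbb R\to Z$ with $P^\circ(\theta_2)=N^2$ and $P^\circ(0)=N^1$. Require it to be a nonnegative multiple of $N^2$ on the initial straight piece, a nonnegative multiple of $N^1$ on the final straight piece, and zero in between. Since $\Phi(0)=V$,

$$\sigma\omega'(\theta)\in\Phi(P^\circ(\theta)),\qquad\theta_2\le\theta\le0.\tag{14}$$

*Step 3: The potential.* Take a closed ball containing the curve in its interior, and set

$$\varphi(z,\theta)=-A\exp(-\theta)-\tfrac12\|z-\omega(\theta)-P^\circ(\theta)\|^2.$$

The $zz$ block of its Hessian is $-I$, and $A$ affects only the $\theta\theta$ entry. For large $A$, the Schur complement shows that $\varphi$ is concave on the ball. We also take $A$ large enough that $\partial_\theta\varphi>0$ there.

Let $\chi$ be the affine function of $\theta$ that agrees with $\varphi$ at $X_0$ and $X_2$. For small $\eta>0$, define

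$$h=\min\{\ell_1+\eta\chi,\ \ell_2+\eta\chi,\ \eta\varphi\}$$

on the ball, and extend it to a concave Lipschitz function on $Z\times\mathbb R$.

Along the curve, $|\min\{\ell_1,\ell_2\}|$ is at least a positive constant times the time distance to the nearer of $X_0$ and $X_2$. The function $|\varphi-\chi|$ is at most a constant times that distance. For small $\eta$, it follows that only the $k$-th piece of $h$ is active inside the $k$-th leg.

For small $\eta$, the first two pieces also decrease strictly in $\theta$, while the third increases strictly. On the return leg, $\nabla_zh=\eta P^\circ$. By Lemma 3 and (14), the curve is a periodic solution of (12).

*Step 4: Solutions cannot leave the curve.* Near an interior point of either straight leg, (12) allows only one velocity.

At $X_0$, the $z$ component of every supergradient is a positive multiple of $N^1$. Every allowed velocity therefore has the form $(w^1,\nu)$. For small $\eta$, (13) shows that $\ell_1+\eta\chi-\eta\varphi$ strictly decreases along all these velocities. By the closed graph property, the same holds near $X_0$. A solution from $X_0$ thus enters at once the region where only the first piece is active, and follows the first leg.

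The same argument at $X_2$, with $N^2$, forces entry into the region of the third piece. Near $X_1$, every supergradient has a negative $\theta$ component, so $\dot\theta=-\beta$. The last line of (13) then forces entry into the region of the second piece.

In the region of the third piece, put $e=z-\omega(\theta)$. There,

$$\dot\theta=\sigma,\qquad\dot z\in\Phi(P^\circ(\theta)-e).$$

Suppose that $e_{>j}\equiv0$, a condition that is vacuous for $j=i$. Then $D_j$ has the same value here as in (14). Best responses satisfy $(b-b')\cdot(\pi-\pi')\ge0$, so $e_j\cdot\dot e_j\le0$. Induction from $j=i$ to $j=1$ shows that $e$ stays zero if it starts at zero. This proves forward uniqueness from every point of the curve.

*Step 5: Nearby solutions join the curve.* On the middle piece of the return leg, $P^\circ=0$ and $\sigma\omega'=w^0$. Choose $\rho>0$ such that each $V_j$ contains the ball of radius $\rho$ around $w^0_j$.

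When $e_{>j}=0$, we have $D_j=0$, so $\dot z_j$ minimizes $e_j\cdot w$ over $w\in V_j$. Hence

$$e_j\cdot\dot e_j\le-\rho\|e_j\|.$$

The blocks $e_i,\dots,e_1$ therefore vanish in turn. Since speeds are bounded, the total time and the largest deviation are at most a constant times the initial $\|e\|$. Every solution that passes sufficiently close to the midpoint of this piece joins the curve.

By Step 4 and Lemma 1, every solution starting sufficiently close to $X_0$ passes that close to the midpoint during the first period. It then follows the curve, so we can take $T_*$ equal to three periods. ∎

**Theorem 2 (Oscillation outside the band).** Let $2\le i\le L$. Let $R$ be a unit-free rule on a compact convex set $\mathcal C$ that has nonempty interior relative to its simplex. Suppose that $R$ violates (5) for layer $i$ at some point. Consider the hierarchy constructed above, with any unit-free rules for the other proxies.

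Then there exist a $C^\infty$ strongly concave potential and a nonempty relatively open set of initial states such that, for every solution from this set, $x(t)$ neither converges nor approaches $NE_{\mathcal K}(F)$.

*Proof.* Let $\Gamma$ map the state of the hierarchy to the social state, and let $x^*=\Gamma(z^*,\theta^*)$. All masses in the chain are positive at this point, so the state can be recovered smoothly from $x$ nearby. In particular, $\Gamma$ is locally injective, and its derivative has a left inverse $J$.

Let $h_\tau$ be the convolution of $h$ with a smooth probability density supported in the ball of radius $\tau$. Define

$$f_\tau(x)=\tau\,h_\tau\!\left(\frac{J(x-x^*)}{\tau}\right)-\tau\|x\|^2.$$

This function is smooth and strongly concave.

Write the state as $(z^*,\theta^*)+\tau\xi$ and measure time in units of $\tau$, which leaves velocities unchanged. For bounded $\xi$, the payoff vector is

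$$\nabla f_\tau(x)=J^T\nabla h_\tau(\xi+O(\tau))+O(\tau).$$

As $\tau\to0$, its limit points have the form $J^T(P,Q)$ with $(P,Q)\in\partial h(\xi)$. Because $J$ is a left inverse, the total payoff under $J^T(P,Q)$ has gradient $(P,Q)$ at $(z^*,\theta^*)$.

The rating rules are continuous, and best responses have closed graphs. Hence every limit of allowed state–velocity pairs lies in the graph of (12).

Choose disjoint closed balls $B_0$ and $B_1$ centered at $X_0$ and $X_1$, with $B_0$ small enough for Lemma 4. For all sufficiently small $\tau$, every rescaled solution starting in $B_0$ visits $B_1$ and then returns to $B_0$ within time $T_*$. Otherwise, Lemma 1 would give a solution of (12) that contradicts Lemma 4.

Fix such a $\tau$ and repeat the argument at each return. Every solution from $B_0$ visits both balls at arbitrarily late times. By local injectivity of $\Gamma$, the social state does not converge. Strict concavity allows at most one point in $NE_{\mathcal K}(F)$, so the social state does not approach that set. ∎

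A *rating scheme* assigns a unit-free rule on $\Delta^n$ to each layer $2,\dots,L$ and each $n$. Call it *safe* if $x(t)$ approaches $NE_{\mathcal K}(F)$ for every solution, every concave potential game, and every $L$-layer hierarchy with unconstrained proxies. The first group may be constrained.

**Corollary 1 (Characterization).** A rating scheme is safe if and only if each of its rules satisfies (5) everywhere. With equal rates, the average payoff is the only layer-independent scheme that is safe for every $L$.

*Proof.* The first statement combines Theorems 1 and 2. For the second, let $i\to\infty$ in $0\le\delta\le g/(i-1)$. ∎

## V. Applications to Navigation Displays

We first consider unconstrained proxies. Write $\mu=s\cdot\pi$ and $g=\max_a\pi_a-\mu$. The mean payoff of the worst-served fraction $\alpha\in(0,1]$ of a proxy's users is the tail mean [12]

$$T_\alpha(s,\pi)=\max_{u\in\mathbb R}\Big\{u-\frac1\alpha\sum_as_a(u-\pi_a)_+\Big\}.$$

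**Proposition 1 (Thresholds).** The following rules are unit-free. In layer $i$, each satisfies (5) everywhere exactly under the stated condition.

| Rating | General rates | Equal rates |
|---|---|---|
| $T_\alpha$ | $\alpha\ge\Lambda_{i-1}/\Lambda_i$ | $\alpha\ge1-1/i$ |
| $\mu-c\sum_as_a\lvert\pi_a-\mu\rvert$ | $0\le c\le\kappa_i/2$ | $0\le c\le\frac1{2(i-1)}$ |
| $\mu-c\,\big(\sum_as_a(\pi_a-\mu)^2\big)^{1/2}$ | $c=0$ | $c=0$ |
| $\mu+cg$ | $-\kappa_i\le c\le0$ | $-\frac1{i-1}\le c\le0$ |

*Proof.* Continuity and the identity in Definition 4 follow from the formulas.

For the first row, $T_\alpha\le\mu\le\alpha T_\alpha+(1-\alpha)(\mu+g)$. Thus $0\le\delta\le(1-\alpha)g/\alpha$. The upper bound is attained at $s=(\alpha,1-\alpha)$ and $\pi=(0,1)$.

For the second row, the mean absolute deviation equals $2\sum_as_a(\pi_a-\mu)_+$, which is at most $2g$. At $s=(\epsilon,1-\epsilon)$ and $\pi=(0,1)$, it equals $2\epsilon(1-\epsilon)$, while $g=\epsilon$. So the factor 2 is sharp.

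At the same point, the standard deviation is $\sqrt{\epsilon(1-\epsilon)}$. Its ratio to $g$ is unbounded, which gives the third row. The last row restates (5). ∎

Consider travelers and unconstrained channels that revise equally fast. Displaying the mean time of the slower half of each channel's users is safe, and using any smaller fraction is unsafe. Displaying the mean time of the slowest 5% is safe exactly when channels revise at least 19 times as fast as travelers. No choice of rates makes it safe to display the fastest route, or to add a positive multiple of the standard deviation to the mean time. Here "unsafe" means failure in some concave potential game, not in every network.

Theorem 1 also covers the capacity-constrained channels of [5, Section V]. That game has the concave potential

$$f(x)=-x_1-x_2-\tfrac12(x_1+x_3)^2-\tfrac12(x_2+x_3)^2.$$

Let $t_Y$ be the current mean time in channel $Y$. Let $t_Y^{\min}$ be the smallest mean time allowed by its constraints at the current delays. The channel may use any forecast or track record, provided that it clips the displayed time to

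$$[\,t_Y,\ 2t_Y-t_Y^{\min}\,].$$

The clipping uses only the channel's own information. The capacity constraints hold at all times because $x(t)\in\mathcal K$, and every solution approaches the constrained Nash equilibria.

## VI. Conclusions

We identified a band of proxy ratings under which hierarchical best response dynamics converge in every concave potential game. Its width is the proxy's regret, multiplied by the ratio of its revision rate to the total rate of the layers above it. For continuous, unit-free rules on full-dimensional strategy sets, any departure from the band permits persistent oscillation.

The games used for the converse are built for that purpose, and their oscillations can be small in amplitude. We have not determined whether the same band is necessary within congestion games alone, or for rules that depend on payoff units, such as mean minus variance. The corresponding characterizations for Smith and BNN dynamics also remain open.
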